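# Forward Cross-Stage Transfer in Finite-Horizon $Q$-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer $Q$-learning works by backward induction, so information passes only from later stages to earlier ones. We ask whether it can also pass forward. We study the sparse linear model of Chen, Li and Jordan, with $p$ features, $n_0$ target trajectories and $N\le p$ source trajectories. When the dynamics spread each feature over many others, the source rewards at one stage reveal the target's $Q^*$-function at the next. Under a margin condition we determine the minimax rate for such dynamics. At every stage after the first, it is the rate of transfer linear regression with $n_0$ replaced by $n_0+N^2/p$. A sequence of convex programs attains this rate without knowing the dynamics, while all backward procedures can lose a polynomial factor. When $N$ is of order $p$, the later stages are learned as accurately as if the two tasks were identical, even with no target data.

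## 1 Introduction

Transfer learning uses a large sample from a source task to make up for a small sample from a target task. Its limits are well understood in sparse linear regression. Suppose the target coefficient has $s$ nonzero entries out of $p$ and lies within $\ell_1$-distance $h$ of the source coefficient. With $N$ source and $n\le N$ target observations, the minimax squared error is of order [2]

$$
\rho(n)=\frac{s\log p}{N}+\min\Big\{h^2,\ h\sqrt{\frac{\log p}{n}},\ \frac{s\log p}{n}\Big\},\tag{1}
$$

where the minimum is $h^2$ if $n=0$. The second term is the cost of learning how the tasks differ. No amount of source data reduces it.

Chen, Li and Jordan [1] carried this theory to finite-horizon Markov decision processes (MDPs). They assume that the target's $Q^*$-function is sparse and that the *rewards* of the tasks are close. Their re-targeting step labels each source transition with the target's estimated continuation value, so that a gain at one stage is handed to the stage before. They call this cross-stage transfer and obtain the error $s\log p/N+h\sqrt{\log p/n_0}$. Later work treats neural networks and shifted transitions [4], stationary MDPs [5, 6] and online learning [7]. These methods all rely on target observations to correct for the difference in rewards.

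Can cross-stage transfer also run forward, so that the source data at stage $t-1$ show how the target differs from the source at stage $t$? We find that it can, and that the information lies in the bias which re-targeting removes. Our contribution has three parts.

First, we identify the responsible property of the dynamics, which we call *spreading*. It holds, for example, in a Gaussian model where random dense interactions are added to sparse linear dynamics.

Second, we give a polynomial-time algorithm with error $\rho(n_0+N^2/p)$ at every stage $t\ge2$ under sufficiently spreading dynamics. It keeps the error $\rho(n_0)$ when spreading fails.

Third, we prove matching lower bounds, including the logarithmic factors. They also show that $\rho(n_0)$ cannot be improved at the first stage, or by any backward procedure.

The method borrows several ideas. Current features serve as instruments for future ones in least-squares temporal-difference learning [8] and policy iteration [9], and Dantzig-type programs for such moment equations appear in [10, 11]. Sample splitting for many instruments is due to [12]. The closest estimator of this kind is the cross-fold $\ell_1$ estimator of [13], which is analysed for a fixed number of regressors and a number of instruments proportional to the sample size. The square-root threshold for many weak instruments is known in fixed dimension [14, 15]. Identification despite invalid instruments is studied in [16, 17], and the separation of signals by incoherence goes back to [18]. What is new here is the forward transfer phenomenon and its minimax rate.

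**Organization.** Section 2 sets up the model. Section 3 explains forward transfer and gives the algorithm. Section 4 states the bounds, Section 5 works out an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 Formulation of Transfer between MDPs

### 2.1 Target and source MDPs

The target ($k=0$) and the source ($k=1$) have the same horizon $T\ge2$, set of $M$ actions, discount factor $\gamma\in(0,1]$ and unknown transition kernels. Their initial laws and behavior policies may differ. We observe $n_0\ge0$ target and $N$ source trajectories $(x_t,a_t,R_t)_{t\le T}$, all independent. In task $k$, the reward $R_t$ has conditional mean $r_t^{(k)}(x_t,a_t)$. Its realized value may depend on $x_{t+1}$.

Let $w(x,a)\in\mathbb R^p$ be a known feature map. As in [1], the target's optimal action-value function and the reward difference are linear:

$$
Q_t^*=w^\top\theta_t,\qquad r_t^{(0)}-r_t^{(1)}=w^\top\delta_t,\qquad \|\theta_t\|_0\le s,\quad\|\theta_t\|_1\le1,\quad\|\delta_t\|_1\le h.\tag{2}
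$$

The bound on $\|\theta_t\|_1$ is our addition. Any other constant bound reduces to it by rescaling the rewards.

Write $w_t=w(x_t,a_t)$, $\Sigma_t^{(k)}=E^{(k)}[w_tw_t^\top]$, $b_t=\theta_t-\delta_t$ and $\theta_{T+1}=0$. For $\vartheta\in\mathbb R^p$, let $V_\vartheta(x)=\max_aw(x,a)^\top\vartheta$, and let $\pi_\vartheta(x)$ be the first maximizing action. The Bellman equation gives the re-targeting identities of [1]:

$$
E^{(k)}\big[R_t+\gamma V_{\theta_{t+1}}(x_{t+1})\mid x_t,a_t\big]=\begin{cases}w_t^\top\theta_t,&k=0,\\ w_t^\top b_t,&k=1.\end{cases}\tag{3}
$$

### 2.2 Characterization of the dynamics

For $t\ge2$, define

$$
G_t(\vartheta)=E^{(1)}\big[w_{t-1}\,w(x_t,\pi_\vartheta(x_t))^\top\big].
$$

Fix a constant $L\ge1$, and let $\mathcal C=\{v:\|v\|_1\le3\sqrt s\|v\|_2\}$. We write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix and $e_j$ for a standard basis vector.

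**Definition 2.1 (Spreading).** Let $\Sigma=\Sigma^{(1)}_{t-1}$. The dynamics are *$\mu$-spreading into stage $t$* if, whenever $\|\vartheta\|_1\le1$ and $\|\vartheta-\theta_t\|_2\le1/L$, one can write $G_t(\vartheta)=\Sigma S+D$ with

- (S1) $\|S\|_{\rm op}\le L$ and $\max_j\|Se_j\|_1\le L$;
- (S2) $\|\Sigma D\|_{\max}\le\mu$;
- (S3) $\|Dv\|_2\ge\|v\|_2/L$ for all $v\in\mathcal C$.

The matrix $S+\Sigma^{-1}D$ holds the coefficients from regressing the next features on the current ones. Its local part $S$ describes strong dependence on a few features, such as the persistence of a measurement. Its diffuse part describes dependence that is weak feature by feature (S2) but substantial in total (S3). In the example of Section 5, $\mu$ is of order $\sqrt{\log p/p}$.

## 3 A Forward–Backward Transfer Algorithm

### 3.1 The forward transfer phenomenon

Write $G_t(\theta_t)=\Sigma S+D$. For this paragraph only, suppose that the source also has a linear $Q^*$-function, with coefficients $\theta_t^{(1)}$, and that both tasks have the same greedy policy at stage $t$. Subtracting their Bellman equations gives

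$$
\theta_{t-1}-\theta^{(1)}_{t-1}=\delta_{t-1}+\gamma(S+\Sigma^{-1}D)(\theta_t-\theta_t^{(1)}).
$$

If $D=0$, an $\ell_1$-difference of order $h$ stays of order $h$, and the two tasks' own regressions are already similar. Under spreading, (S2) and (S3) give $\|\Sigma^{-1}Dv\|_1\ge\|v\|_2/(3L^2\mu\sqrt s)$ on $\mathcal C$. For small $\mu$, a sparse difference at stage $t$ therefore becomes a dense one at stage $t-1$. This is the situation that calls for re-targeting.

It is also the situation in which the source identifies $\theta_t$, up to an error controlled by $\mu$. By (3),

$$
E^{(1)}[w_{t-1}R_{t-1}]=\Sigma b_{t-1}-\gamma G_t(\theta_t)\theta_t.
$$

Multiplying by $D^\top$ gives

$$
D^\top E^{(1)}[w_{t-1}R_{t-1}]=-\gamma D^\top D\,\theta_t+D^\top\Sigma(b_{t-1}-\gamma S\theta_t).\tag{4}
$$

Every coordinate of the last term is at most $(2+L)\mu$ in absolute value. So (4) is an approximate normal equation for the *target* coefficient in which all expectations are taken under the *source*. Put differently, re-targeting with a wrong $\theta_t$ leaves a dense component in the preceding source regression, and that component can be detected.

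Two obstacles remain. The matrix $G_t$ is dense and has to be estimated from $N\le p$ trajectories, which we handle by sample splitting. It also depends on the unknown target policy, which we handle by iteration.

### 3.2 Offline-to-offline transfer

Put $\lambda(n)=\sqrt{\log p/n}$ and

$$
\mathbb B(\lambda,\eta)=\{v+v':\|v\|_\infty\le\lambda,\ \|v'\|_2\le\eta\}.
$$

Each stage uses its own trajectories. Stage $t$ receives $\lfloor n_0/T\rfloor$ target and $\lfloor N/(2T)\rfloor$ source trajectories, with sample means $\hat E^{(0)}$ and $\hat E^{(1)}$. For $j=1,\dots,J$, it also receives two further source batches of size

$$
N_j=\Big\lfloor\frac{N}{8T(J-j+1)^2}\Big\rfloor,
$$

with sample means $\hat E_j$ and $\hat E_j'$. Here $J=\lceil\log_2p\rceil$ if $t\ge2$ and $N\ge\sqrt p$, and $J=0$ otherwise. All these sets can be taken disjoint, since $\sum_i i^{-2}<2$.

Given $\hat\theta_{t+1}$, the *backward scores* are

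$$
\Psi^{(k)}(\beta)=\hat E^{(k)}\big[w_t\{R_t+\gamma V_{\hat\theta_{t+1}}(x_{t+1})-w_t^\top\beta\}\big],\qquad k=0,1.
$$

Given the previous iterate $\vartheta=\hat\theta_{t,j-1}$, let $z=w(x_t,\pi_\vartheta(x_t))$ and $\zeta=(w_{t-1},z)\in\mathbb R^{2p}$. The *forward score* is

$$
\Phi_j(\theta,b)=\hat E_j[\zeta w_{t-1}^\top]\ \hat E_j'\big[w_{t-1}(R_{t-1}+\gamma z^\top\theta-w_{t-1}^\top b)\big].
$$

**Algorithm 1 (Forward–backward transfer $Q$-learning).** Set $\hat\theta_{T+1}=0$. For $t=T,\dots,1$, do the following.

1. For $j=0,\dots,J$, let $\hat\theta_{t,j}$ be the $\theta$-component of a solution of

$$
\begin{aligned}
\text{minimize}\quad&\|\theta\|_1+\Lambda\sqrt s\,\eta\\
\text{subject to}\quad&\|\theta\|_1\le1,\quad\|\delta\|_1\le h,\quad\|b\|_1\le2,\quad\eta\ge0,\\
&\Psi^{(1)}(\theta-\delta)\in\mathbb B(c_1\lambda(N),\eta),\\
&\Psi^{(0)}(\theta)\in\mathbb B(c_1\lambda(n_0),\eta)&&\text{if }n_0\ge2T\log p,\\
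&\Phi_j(\theta,b)\in\mathbb B(c_1\lambda(N_j^2/p),\eta)&&\text{if }j\ge1.
\end{aligned}\tag{5}
$$

2. Set $\hat\theta_t=\hat\theta_{t,J}$.

The scores are affine, so (5) is a second-order cone program. The slack $\eta$ absorbs the errors in the continuation value and in the current policy. The algorithm uses $s$, $h$ and the constants $c_1,\Lambda$. It does not use $\mu$, $S$ or $D$.

## 4 Theoretical Results

**Assumption 4.1 (Design).** In both tasks, for every $t$, action $a$ and unit vector $v$, the variables $v^\top w(x_t,a)$ and $R_t$ have sub-Gaussian norm at most $L$, and $\Sigma_t^{(k)}\succeq I/L$.

**Assumption 4.2 (Margin).** Let $\mathrm{gap}_t(x)$ be the difference between the two largest entries of $(Q_t^*(x,a))_a$. For some $\alpha\in(0,1]$, we have $P^{(1)}(\mathrm{gap}_t(x_t)\le y)\le Ly^\alpha$ for all $t\ge2$ and $y>0$.

All constants depend only on $(T,M,\gamma,L,\alpha)$. We work in the high-dimensional regime

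$$
n_0\le N\le p,\qquad s\sqrt{\log p/N}+h\le c_0,\qquad p\ge p_0,\tag{6}
$$

where $c_0$ is sufficiently small and $p_0$ is sufficiently large.

### 4.1 Convergence rate

**Theorem 4.3 (Convergence rate of Algorithm 1).** Suppose that (2), (6) and Assumptions 4.1 and 4.2 hold. For suitable constants $c_1$ and $\Lambda$, the following statements hold with probability at least $1-1/p$.

(a) For every $t$, $\|\hat\theta_t-\theta_t\|_2^2\le C\rho(n_0)$.

(b) If $t\ge2$ and the dynamics are $\mu$-spreading into stages $t,\dots,T$, then

$$
\|\hat\theta_t-\theta_t\|_2^2\le C\rho(n_0+n_F),\qquad n_F=\min\Big\{\frac{N^2}{p},\ \frac{\log p}{\mu^2}\Big\}.
$$

Part (a) says that the forward constraint does not worsen the rate. As with the joint programs of [3], the covariance matrices of the two tasks need not be similar. Part (b) says that the preceding stage of the source is worth $n_F$ target trajectories.

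**Remark 4.4 (No target data).** If $N\asymp p$ and $\mu\lesssim\sqrt{\log p/p}$, the error at every stage $t\ge2$ is $O(s\log p/N)$. This holds even when $n_0=0$ and $h$ is a small constant. Under the same conditions, consistent estimation is impossible in regression.

### 4.2 Minimax lower bounds

Let $\mathcal P_\mu$ be the class of task pairs that satisfy (2) and Assumptions 4.1 and 4.2, and whose dynamics are $\mu$-spreading into stages $2,\dots,T$. We take two actions and the block features of [1]:

$$
w(x,a)=\big(x\mathbf 1\{a=1\},\ x\mathbf 1\{a=-1\}\big),\qquad x\in\mathbb R^d,\quad p=2d.\tag{7}
$$

Call an estimator of $\theta_t$ *backward* if it does not use rewards from stages before $t$. The estimators of [1, 4] are backward, and so is every estimator of $\theta_1$.

**Theorem 4.5 (Lower bounds).** There is a constant $L_0$, depending only on $T$, such that the following hold under (6) whenever $s\ge4$, $L\ge L_0$ and $\mu\ge L_0\sqrt{\log p/p}$.

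(a) For $t\ge2$ and every estimator $\tilde\theta_t$,

$$
\sup_{\mathcal P_\mu}P\Big(\|\tilde\theta_t-\theta_t\|_2^2\ge c\,\rho(n_0+N^2/p)\Big)\ge\frac12.
$$

(b) For every $t$ and every backward estimator, the same inequality holds with $\rho(n_0)$.

(c) Fix any known dynamics of the form (8) below with all $A_t=0$. For every $t$ and every estimator, the inequality holds with $\rho(n_0)$, the supremum now being over rewards that satisfy (2) and Assumptions 4.1 and 4.2.

The hard instances have mean-zero states, identical source and target designs, and linear $Q^*$-functions in both tasks. They therefore lie in the model of [1].

Together, the two theorems give the following minimax rates over $\mathcal P_\mu$ when $L_0\sqrt{\log p/p}\le\mu\le L_0\sqrt{p\log p}/N$.

| Stage | Backward estimators | All estimators |
|---|---|---|
| $t=1$ | $\asymp\rho(n_0)$ | $\asymp\rho(n_0)$ |
| $t\ge2$ | $\gtrsim\rho(n_0)$ | $\asymp\rho(n_0+N^2/p)$ |

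The forward information exceeds that of the target sample once $N\gg\sqrt{pn_0}$. Part (c) shows that purely local dynamics yield no such gain.

**Remark 4.6 (Size of the gain).** Take $N=p$, $n_0=p^{1/2}$, $s=p^{1/4}$ and $h=p^{-1/8}$, which satisfy the sample size condition of [1]. Up to logarithms, the single-task rate $s\log p/n_0$ is $p^{-1/4}$. Backward transfer can do no better than $p^{-3/8}$. Algorithm 1 attains $p^{-3/4}$.

## 5 A Gaussian MDP with Analytical $Q^*$-Function

Use the features (7), and let the actions in both tasks be independent uniform signs. Let $x_1,\xi_2,\dots,\xi_T$ be independent $N(0,I_d)$ vectors, and set

$$
x_{t+1}=(B_t+A_t)x_t+m\,a_te_1+\xi_{t+1}.\tag{8}
$$

The first columns of $B_t$ and $A_t$ are zero. Otherwise $B_t$ is any fixed matrix whose absolute row and column sums are at most one. The remaining entries of the $A_t$ are drawn independently from $N(0,1/d)$ and then held fixed. Put $\theta^\circ=(e_1,-e_1)/4$.

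**Proposition 5.1 (Random dynamics spread).** There are constants $m$ and $L_1$, depending only on $T$, such that under (6) the matrices $A_t$ lie with probability at least $0.9$ in a set $\mathcal E$ with the following property. Whenever $\max_t\|\theta_t-\theta^\circ\|_2\le1/16$ and $L\ge L_1$:

(i) the conditions on the features in Assumption 4.1 hold, and so does Assumption 4.2;

(ii) the dynamics are $L_1\sqrt{\log p/p}$-spreading into stages $2,\dots,T$.

Statement (i) also holds when all $A_t=0$.

To obtain a pair of tasks, fix a stage $t$ and a sparse $u\in\mathbb R^d$ with $e_1^\top u=0$. With $x_{T+1}=0$ and independent standard normal noise $\chi_\tau$, let

$$
R_\tau=\tfrac14\big(a_\tau e_1^\top x_\tau-\gamma|e_1^\top x_{\tau+1}|\big)+Y_\tau+\chi_\tau.\tag{9}
$$

In the target, take $Y_t=u^\top x_t$. If $t\ge2$, let $Y_{t-1}$ have conditional mean $-\gamma u^\top(B_{t-1}+A_{t-1})x_{t-1}$ given $(x_{t-1},a_{t-1})$. All other $Y_\tau$ are zero. Backward induction gives

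$$
\theta_\tau=\theta^\circ+\mathbf 1\{\tau=t\}(u,u).\tag{10}
$$

Let the source be the same except that $Y_t=0$. Then $\delta_t=(u,u)$, and all other $\delta_\tau$ vanish.

The source data from stage $t$ onward do not depend on $u$. Nevertheless, when all $B_\tau=0$, the source's own $Q^*$-function is $a\,e_1^\top x/4+\beta_\tau^\top x$, where

$$
\beta_\tau=0\ \ (\tau\ge t),\qquad\beta_{t-1}=-\gamma A_{t-1}^\top u,\qquad\beta_\tau=\gamma A_\tau^\top\beta_{\tau+1}\ \ (\tau<t-1).
$$

The dense vector $\beta_{t-1}$ is the bias that re-targeting removes, and it determines $u$.

## 6 Conclusions

Cross-stage transfer can run in both directions. Under spreading dynamics, the forward direction turns $N$ source trajectories into the equivalent of $N^2/p$ target trajectories, and this is the best possible order.

The gain comes from placing sparsity on $Q^*$ and similarity on rewards. Our results therefore also show how strong that pair of assumptions is: under spreading, it nearly determines the later stages of the target from the source.

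Several questions remain. We have not treated $N>p$ or a growing horizon, and we do not claim optimality when $\mu\gg\sqrt{p\log p}/N$. The proof of Theorem 4.5(a) uses rewards that depend on the next state, so it leaves open the rate when reward noise and transition noise are known to be independent.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.3

By Assumption 4.1, $\max_a|v^\top w(x_t,a)|$ has sub-Gaussian norm at most $ML\|v\|_2$. Hence $w_t$, $w(x_t,\pi_\vartheta(x_t))$ and $V_\vartheta(x_t)$ have bounded sub-Gaussian norms for $\|\vartheta\|_1\le1$. The matrices $\Sigma_t^{(k)}$, $G_t(\vartheta)$ and $D$ therefore have bounded operator norms. By Cauchy–Schwarz, every square-integrable $f$ satisfies

$$
\|E^{(k)}[w_tf]\|_2\le C\|f\|_{L_2}.\tag{11}
$$

**Lemma A.1.** Let $w\in\mathbb R^p$ and $f,g\in\mathbb R$ have bounded sub-Gaussian norms. Let $\hat E$ and $\hat E'$ be means over two independent samples of size $n$, where $\log p\le n\le p$. With probability at least $1-Cp^{-4}$,

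$$
|(\hat E-E)[fg]|\le C\lambda(n),\qquad\big|\hat E[wf]^\top\hat E'[wg]-E[wf]^\top E[wg]\big|\le C\lambda(n^2/p).
$$

*Proof.* The first bound is Bernstein's inequality for the sub-exponential variable $fg$ [20]. It also gives $\hat E[f^2]\le C$.

For a fixed unit vector $v$, the exponential Markov inequality and $n\le p$ give $n\hat E[(v^\top w)^2]\le Cp$ with probability at least $1-e^{-3p}$. A union bound over a $1/2$-net of size $5^p$ yields $\|\hat E[ww^\top]\|_{\rm op}\le Cp/n$. Thus

$$
\|\hat E[wf]\|_2^2\le\|\hat E[ww^\top]\|_{\rm op}\,\hat E[f^2]\le Cp/n.
$$

The second difference in the lemma equals

$$
E[wg]^\top(\hat E-E)[wf]+\hat E[wf]^\top(\hat E'-E)[wg].
$$

Since $\|E[wg]\|_2\le C$, the first bound shows that the first term is $O(\lambda(n))$. Applied conditionally on the first sample, it shows that the second term is $O(\sqrt{p/n}\,\lambda(n))=O(\lambda(n^2/p))$. ∎

**Lemma A.2.** Let $t\ge2$, $\|\vartheta\|_1\le1$ and $\epsilon=\|\vartheta-\theta_t\|_2$. Put $\ell_\vartheta=V_{\theta_t}(x_t)-w(x_t,\pi_\vartheta(x_t))^\top\theta_t$. Under the source law, $\|\ell_\vartheta\|_{L_2}\le C\epsilon^{1+\alpha/8}$.

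*Proof.* Let $W=2\max_a|w(x_t,a)^\top(\vartheta-\theta_t)|$. Then $0\le\ell_\vartheta\le W\mathbf 1\{\mathrm{gap}_t\le W\}$ and $\|W\|_{L_4}\le C\epsilon$. Since $\epsilon\le2$, Assumption 4.2 and Markov's inequality give

$$
P(\mathrm{gap}_t\le W)\le L\epsilon^{\alpha/2}+P(W>\sqrt\epsilon)\le C\epsilon^{\alpha/2}.
$$

Now use $\|\ell_\vartheta\|_{L_2}\le\|W\|_{L_4}P(\mathrm{gap}_t\le W)^{1/4}$. ∎

The next lemma is deterministic.

**Lemma A.3.** Fix $C_1\ge1$, and let $\Lambda$ be sufficiently large in terms of $C_1$ and $L$. Let $\Delta=\hat\theta-\theta_t$, $\|q\|_1\le2h$, $\hat\eta,\eta^*\ge0$ and $\bar\eta=\hat\eta+\eta^*$. Suppose that

$$
\|\hat\theta\|_1+\Lambda\sqrt s\,\hat\eta\le\|\theta_t\|_1+\Lambda\sqrt s\,\eta^*,\qquad\Sigma_t^{(1)}(\Delta-q)\in\mathbb B(C_1\lambda(N),\bar\eta).
$$

(i) Then $\|\Delta\|_2\le C(\sqrt{\rho(0)}+\eta^*)$.

(ii) Suppose also that $H\Delta\in\mathbb B(C_1\lambda(n),C_1\bar\eta)$ for some $0<n\le N$, where $\|H\|_{\rm op}\le C_1$ and $v^\top Hv\ge\|v\|_2^2/C_1$ on $\mathcal C$. Then $\|\Delta\|_2\le C(\sqrt{\rho(n)}+\eta^*)$.

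*Proof.* Put $\epsilon=\|\Delta\|_2$ and $y=\|\Delta-q\|_2$. We may assume $\epsilon>\Lambda\eta^*$. Let $\Omega$ be the support of $\theta_t$. The first hypothesis gives

$$
\|\Delta_{\Omega^c}\|_1+\Lambda\sqrt s\,\hat\eta\le\|\Delta_\Omega\|_1+\Lambda\sqrt s\,\eta^*\le2\sqrt s\,\epsilon.
$$

Hence $\Delta\in\mathcal C$ and $\bar\eta\le3\epsilon/\Lambda$. Pairing the second hypothesis with $\Delta-q$ gives

$$
y^2/L\le C_1\lambda(N)(3\sqrt s\,\epsilon+2h)+3\epsilon y/\Lambda.
$$

With $C'$ denoting constants that do not depend on $\Lambda$, it follows that

$$
y^2\le C'\big\{\sqrt s\,\lambda(N)\epsilon+h\lambda(N)+\epsilon^2/\Lambda^2\big\}.\tag{12}
$$

For (i), substitute (12) into $\epsilon^2\le2y^2+8h^2$, use $h\lambda(N)\le h^2+s\lambda(N)^2$, and solve for $\epsilon$.

For (ii), we bound $\Delta^\top H\Delta$ in two ways. First,

$$
\epsilon^2/C_1\le\Delta^\top H\Delta\le C_1\{3\sqrt s\,\lambda(n)\epsilon+3\epsilon^2/\Lambda\},
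$$

so $\epsilon^2\le Cs\lambda(n)^2$. Second, since $\|q\|_2\le\epsilon+y$,

$$
\epsilon^2/C_1\le q^\top H\Delta+(\Delta-q)^\top H\Delta\le C_1\{2h\lambda(n)+3\epsilon(\epsilon+y)/\Lambda+\epsilon y\}.
$$

Thus $\epsilon^2\le C'\{h\lambda(n)+y^2\}$. By (12) and $\lambda(N)\le\lambda(n)$, we get $\epsilon^2\le C\{s\lambda(N)^2+h\lambda(n)\}$. The smallest of these two bounds and the bound in (i) gives the claim. ∎

*Proof of Theorem 4.3.*

**Step 1: the scores.** Fix $t$ and $j$, and put $\epsilon_t=\|\hat\theta_t-\theta_t\|_2$ and $\epsilon_{t,j}=\|\hat\theta_{t,j}-\theta_t\|_2$, with $\epsilon_{t,-1}=0$. For $j\ge1$, write $\vartheta=\hat\theta_{t,j-1}$, $G=G_t(\vartheta)$, $\Sigma=\Sigma^{(1)}_{t-1}$ and $F=E^{(1)}[\zeta w_{t-1}^\top]=(\Sigma,G)^\top$. In all expectations the earlier estimates are held fixed. Define

$$
\nu^{(k)}=\gamma E^{(k)}\big[w_t(V_{\hat\theta_{t+1}}-V_{\theta_{t+1}})(x_{t+1})\big],\qquad\nu^F=-\gamma F\,E^{(1)}[w_{t-1}\ell_\vartheta].
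$$

Every sample used in a score is independent of the estimate plugged into it. By (6), its size lies between $\log p$ and $p$. Apply Lemma A.1 to each of the $O(p^2)$ coefficients of each affine score, and compute their population values from (3). A union bound shows that, with probability at least $1-1/p$, every score that appears in (5) satisfies the corresponding bound

$$
\begin{aligned}
\|\Psi^{(1)}(\beta)-\Sigma_t^{(1)}(b_t-\beta)-\nu^{(1)}\|_\infty&\le c_1\lambda(N),\\
\|\Psi^{(0)}(\beta)-\Sigma_t^{(0)}(\theta_t-\beta)-\nu^{(0)}\|_\infty&\le c_1\lambda(n_0),\\
\|\Phi_j(\theta,b)-F\{\gamma G(\theta-\theta_t)-\Sigma(b-b_{t-1})\}-\nu^F\|_\infty&\le c_1\lambda(N_j^2/p),
\end{aligned}\tag{13}
$$

for all arguments of $\ell_1$-norm at most 2. This fixes $c_1$. We work on this event from now on.

Let $\eta^*$ be the largest Euclidean norm among the vectors $\nu$ belonging to the constraints in use. By (11) and Lemma A.2,

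$$
\eta^*\le C\big(\epsilon_{t+1}+\epsilon_{t,j-1}^{1+\alpha/8}\big).
$$

By (13), the point $(\theta_t,\delta_t,b_{t-1},\eta^*)$ is feasible for (5), where $b_0=0$. So a solution $(\hat\theta_{t,j},\hat\delta,\hat b,\hat\eta)$ satisfies the two initial hypotheses of Lemma A.3, with $\Delta=\hat\theta_{t,j}-\theta_t$ and $q=\hat\delta-\delta_t$.

**Step 2: the target constraint.** If $n_0\ge2T\log p$, then (5) and (13) give $\Sigma_t^{(0)}\Delta\in\mathbb B(2c_1\lambda(n_0),\bar\eta)$, and Lemma A.3(ii) applies with $H=\Sigma_t^{(0)}$. Otherwise $\rho(n_0)=\rho(0)$, because $h\le c_0$, and Lemma A.3(i) applies. In both cases, for a constant $C_2\ge1$,

$$
\epsilon_{t,j}\le C_2\big\{\sqrt{\rho(n_0)}+\epsilon_{t+1}+\epsilon_{t,j-1}^{1+\alpha/8}\big\}.\tag{14}
$$

**Step 3: the forward constraint.** Suppose that $j\ge1$, $\epsilon_{t,j-1}\le1/L$, and the dynamics are $\mu$-spreading into stage $t$. Write $G=\Sigma S+D$ and put $\omega=\gamma G\Delta-\Sigma(\hat b-b_{t-1})$.

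By (5) and (13), both $\Sigma\omega$ and $G^\top\omega$ lie in $\mathbb B(2c_1\lambda(N_j^2/p),\bar\eta)$. By (S1), the vector $D^\top\omega=G^\top\omega-S^\top\Sigma\omega$ lies in $1+L$ times this set. Moreover,

$$
\gamma D^\top D\Delta=D^\top\omega-D^\top\Sigma\{\gamma S\Delta-(\hat b-b_{t-1})\}.
$$

By (S1) and (S2), the last term has sup norm at most $(2L+4)\mu$. By (S3), Lemma A.3(ii) therefore applies with $H=\gamma D^\top D$ and

$$
n=\min\{N_j^2/p,\ \log p/\mu^2\}\ge\frac{n_F}{C(J-j+1)^4}.
$$

The constant $C_1$ needed in Steps 1–3 does not depend on $\Lambda$, so $\Lambda$ can be fixed accordingly. Since $\rho(n/K)\le K\rho(n)$ for $K\ge1$, we obtain, after enlarging $C_2$,

$$
\epsilon_{t,j}\le C_2\big\{(J-j+1)^2\sqrt{\rho(n_F)}+\epsilon_{t+1}+\epsilon_{t,j-1}^{1+\alpha/8}\big\}.\tag{15}
$$

**Step 4: the recursions.** Choose $r\in(0,1/L]$ with $C_2r^{\alpha/8}\le1/2$, and require $(4C_2)^Tc_0\le r$. If $2C_2\{\sqrt{\rho(n_0)}+\epsilon_{t+1}\}\le r$, then induction on $j$ in (14) shows that this quantity bounds every $\epsilon_{t,j}$. Since $\sqrt{\rho(n_0)}\le c_0$ and $\epsilon_{T+1}=0$, backward induction on $t$ gives

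$$
\epsilon_{t,j}\le(4C_2)^{T-t+1}\sqrt{\rho(n_0)}\le r\qquad\text{for all }t,j.
$$

This proves (a).

For (b), suppose first that $N\ge\sqrt p$. Then (15) holds for all $j\ge1$, and its last term contributes at most $\epsilon_{t,j-1}/2$. Iterating,

$$
\epsilon_t\le C_2\sum_{i\ge1}2^{1-i}\big\{i^2\sqrt{\rho(n_F)}+\epsilon_{t+1}\big\}+2^{-J}\le C\big\{\sqrt{\rho(n_F)}+\epsilon_{t+1}\big\},
$$

because $2^{-J}\le1/p\le\sqrt{\rho(n_F)}$. Backward induction from $T$ gives $\epsilon_t^2\le C\rho(n_F)$. If $N<\sqrt p$, then $n_F<1$ and $\rho(n_F)=\rho(0)$, so the same bound follows from (a). Finally, $\min\{\rho(n_0),\rho(n_F)\}\le2\rho(n_0+n_F)$. ∎

### A.2 Proof of Proposition 5.1

Because the first columns in (8) vanish, $x_t=g_t+ma_{t-1}e_1$, where $a_0=0$, $g_1=x_1$ and $g_{t+1}=(B_t+A_t)g_t+\xi_{t+1}$. Given the matrices, $(g_t)$ is Gaussian and independent of the actions. Put

$$
\Gamma_t=\mathrm{Cov}(g_t)\succeq I,\qquad\Gamma_t'=\Gamma_t+\mathbf 1\{t\ge2\}m^2e_1e_1^\top.
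$$

Then $\Sigma_t^{(k)}=\frac12\mathrm{diag}(\Gamma_t',\Gamma_t')$.

Let $\mathcal E$ be the event that, for every $t<T$,

$$
\|A_t\|_{\rm op}\le3,\qquad\|A_tA_t^\top-I\|_{\max}\le C\lambda(p),\qquad\|\Gamma_t'\Gamma_tA_t^\top\|_{\max}\le C\lambda(p).\tag{16}
$$

The first bound fails with probability at most $2e^{-cd}$ for each $t$ [20], and it implies $\|\Gamma_t\|_{\rm op}\le\kappa:=17^T$. The second follows from Bernstein's inequality and a union bound. For the third, $\Gamma_t'\Gamma_t$ depends only on the earlier matrices. Given those, each entry is centered normal with variance at most $\|\Gamma_t'\Gamma_t\|_{\rm op}^2/d$, and a union bound applies again. Thus $P(\mathcal E)\ge0.9$.

Let $\vartheta=(\vartheta_+,\vartheta_-)$ satisfy $\|\vartheta\|_1\le1$ and $\|\vartheta-\theta^\circ\|_2\le1/8$. For $L\ge16$, this covers every $\vartheta$ in Definition 2.1. The vector $\psi=\vartheta_+-\vartheta_-$ has $e_1^\top\psi\ge1/4$ and $\|\psi\|_1\le1$. Given $a_{t-1}$, the variable $\psi^\top x_t$ is normal with variance in $[1/16,\kappa]$, so its density is at most 2. Taking $\vartheta=\theta_t$ proves Assumption 4.2. Together with $I\preceq\Gamma_t\preceq\kappa I$, this proves (i), also when $A_t=0$.

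For (ii), let $v=(v_+,v_-)$ and $f_v(x)=x^\top v_{\pi_\vartheta(x)}$. For $a=\pm1$, define the linear map

$$
\mathcal L_av=\Gamma_t^{-1}E[g_tf_v(g_t+mae_1)].
$$

Write $A=A_{t-1}$ and $B=B_{t-1}$. We have $E[g_{t-1}\mid g_t]=\Gamma_{t-1}(B+A)^\top\Gamma_t^{-1}g_t$. Also, $a_{t-2}$ has mean zero and is independent of $(g_t,a_{t-1})$. Hence

$$
G_t(\vartheta)v=\tfrac12\big(\Gamma_{t-1}(B+A)^\top\mathcal L_av\big)_{a=\pm1}.
$$

Since $Be_1=0$, this equals $\Sigma Sv+Dv$ with

$$
Sv=(B^\top\mathcal L_av)_a,\qquad Dv=\tfrac12(\Gamma_{t-1}A^\top\mathcal L_av)_a.
$$

We need two estimates on $\mathcal L_a$. Put $x=g_t+mae_1$. First, $f_v(x)=x^\top v_a$ unless $a\psi^\top x\le0$, an event of probability at most $e^{-m^2/(32\kappa)}$. By Cauchy–Schwarz,

$$
\|\mathcal L_av-v_a\|_2\le\|f_v(x)-x^\top v_a\|_{L_2}\le C(\sqrt\kappa+m)e^{-m^2/(128\kappa)}\|v\|_2\le\|v\|_2/10,\tag{17}
$$

once $m$ is large enough in terms of $T$.

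Second, for $v=(e_j,0)$, Gaussian integration by parts gives

$$
\mathcal L_av=P(\psi^\top x>0)\,e_j+\varphi(0)\,E[e_j^\top x\mid\psi^\top x=0]\,\psi,
$$

where $\varphi$ is the density of $\psi^\top x$. The conditional mean is at most $m+4m\sqrt\kappa$ in absolute value. Hence $\|\mathcal L_av\|_1\le C$. The same holds for $v=(0,e_j)$, because $\mathcal L_a(e_j,e_j)=e_j$.

These two estimates give (S1). The second estimate and the last bound in (16) give (S2). For $v\in\mathcal C$, (16) and (6) give

$$
\sum_a\|A^\top v_a\|_2^2\ge\|v\|_2^2-C\lambda(p)\|v\|_1^2\ge\|v\|_2^2/2.
$$

Using (17), $\|A\|_{\rm op}\le3$ and $\Gamma_{t-1}\succeq I$, we conclude that

$$
\|Dv\|_2\ge\tfrac12\big(1/\sqrt2-3\sqrt2/10\big)\|v\|_2\ge\|v\|_2/8.
$$

This is (S3). ∎

### A.3 Proof of Theorem 4.5

**Step 1: the instances.** For (a) and (b), take (8) and (9) with all $B_\tau=0$. If $t\ge2$, write $A=A_{t-1}$ and let $\bar\Gamma$ be $\Gamma_{t-1}$ with its first row and column removed. Put $\sigma^2=\mathrm{tr}(\bar\Gamma)/d$. In both tasks, set

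$$
Y_{t-1}=\gamma u^\top(\sigma^2\xi_t-Ax_{t-1}).\tag{18}
$$

This is a function of $(x_{t-1},a_{t-1},x_t)$, and it has the conditional mean required for (10). The term $\sigma^2\xi_t$ cancels, on average over $A$, the correlation between $Y_{t-1}$ and the next state.

We use two families. In family I, the source has $Y_t=0$, so $\delta_t=(u,u)$. In family II, the source is identical to the target.

Suppose that the matrices lie in $\mathcal E$, that $\|u\|_0\le s_0:=\lfloor(s-2)/2\rfloor$ and that $2\|u\|_1\le c_0$. In family I, suppose also that $2\|u\|_1\le h$. Then (2) holds and the rewards have bounded sub-Gaussian norms. By Proposition 5.1, the instance lies in $\mathcal P_\mu$ if $L_0$ is large enough.

**Step 2: the divergence.** Draw all the $A_\tau$ from their Gaussian law, without conditioning on $\mathcal E$. Let $P_u$ be the joint law of the data and of all matrices other than $A_{t-1}$. Let $\mathcal F$ be generated by these matrices and all states and actions. The law of these variables does not depend on $u$. Given $\mathcal F$, the rewards of different stages are independent, and only stages $t-1$ and $t$ involve $u$.

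Fix $u,u'$ with $\|u\|_2=\|u'\|_2$. Since $\|\Gamma_\tau\|_{\rm op}\le\prod_{i<\tau}(1+\|A_i\|_{\rm op}^2)$, we have $E\|\Gamma_\tau\|_{\rm op}^2\le C$. Each stage-$t$ reward that contains $u^\top x_t$ therefore contributes

$$
\tfrac12E\big[((u-u')^\top x_t)^2\big]\le C\|u-u'\|_2^2
$$

to $\mathrm{KL}(P_u,P_{u'})$.

For stage $t-1$, let $n=N+n_0$. Let $X$ and $\Xi$ be the $n\times d$ matrices whose rows are the values of $x_{t-1}$ and $\xi_t$. Let $\bar X$ be $X$ without its first column, and put

$$
K=\bar X\bar X^\top/d,\qquad U=XA^\top,\qquad Z=U+\Xi.
$$

The matrix $Z$ is $\mathcal F$-measurable, and $\mathcal F$ carries information about $A$ only through $(X,Z)$. Given $X$, the columns of $U$ are independent $N(0,K)$ vectors, and those of $Z$ are independent $N(0,K+I)$ vectors. So, given $\mathcal F$, the columns $U_j$ are independent and

$$
U_j\sim N\big(K(K+I)^{-1}Z_j,\ K(K+I)^{-1}\big).
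$$

Subtract the observed first term of (9) from the stage-$(t-1)$ rewards. By (18), what remains is the vector $\gamma\{\sigma^2Z-(1+\sigma^2)U\}u+\chi$. Given $\mathcal F$, it is normal, with mean and covariance

$$
\gamma(\sigma^2I-K)(K+I)^{-1}Zu,\qquad I+\gamma^2(1+\sigma^2)^2\|u\|_2^2\,K(K+I)^{-1}.
$$

The covariance is the same for $u$ and $u'$ and dominates $I$. The contribution of this stage is thus at most

$$
\begin{aligned}
\tfrac12E\big\|(\sigma^2I-K)(K+I)^{-1}Z(u-u')\big\|_2^2
&=\tfrac12\|u-u'\|_2^2\;E\,\mathrm{tr}\big[(K-\sigma^2I)^2(K+I)^{-1}\big]\\
&\le\tfrac12\|u-u'\|_2^2\;E\|K-\sigma^2I\|_F^2.
\end{aligned}
$$

Given the earlier matrices, the rows of $\bar X$ are independent $N(0,\bar\Gamma)$ vectors. Then $K$ has mean $\sigma^2I$. Its off-diagonal entries have variance $\mathrm{tr}(\bar\Gamma^2)/d^2$, and its diagonal entries have twice that variance. Hence

$$
E\|K-\sigma^2I\|_F^2=n(n+1)\,E\,\mathrm{tr}(\bar\Gamma^2)/d^2\le CN^2/p.
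$$

We have shown that

$$
\mathrm{KL}(P_u,P_{u'})\le Cn_*\|u-u'\|_2^2,\tag{19}
$$

where $n_*=n_0+N^2/p$ in family I and $n_*=N$ in family II. If the rewards before stage $t$ are deleted, as they may be for a backward estimator, then (19) holds in family I with $n_*=n_0$.

**Step 3: testing.** By [19, Lemma 4.10], for $1\le s'\le(d-1)/4$ there is a set of vectors in $\{0,1\}^{d-1}$, each with $s'$ ones, whose pairwise Hamming distances are at least $s'/2$ and whose log-cardinality is at least $cs'\log((d-1)/s')$. For $s'\le s_0$, (6) gives $s'\le\sqrt p$, so the log-cardinality is at least $cs'\log p$.

Place these vectors in coordinates $2,\dots,d$ and multiply them by an amplitude $\phi\le c_2\lambda(n_*)$, where $\lambda(0)=\infty$. Call the resulting set $\mathcal U$. Its members have equal norms. For small $c_2$ and large $p$, both $\log2$ and all the divergences (19) are at most $\frac1{10}\log|\mathcal U|$. By (10), distinct members of $\mathcal U$ give values of $\theta_t$ at squared distance at least $s'\phi^2$.

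Let $u$ be uniform on $\mathcal U$. By Fano's inequality, $\|\tilde\theta_t-\theta_t\|_2^2\ge s'\phi^2/4$ with probability at least $0.8$. Since $P(\mathcal E)\ge0.9$, there are $u\in\mathcal U$ and fixed matrices in $\mathcal E$ for which this probability is at least $1/2$.

It remains to choose $s'$ and $\phi$. Note that $s_0\ge s/5$.

- In family II, take $s'=s_0$ and $\phi=c_2\lambda(N)$. Then $2\|u\|_1\le c_0$ and $s'\phi^2\ge c\,s\log p/N$.
- In family I, which is needed only if $h>0$, take $\phi=\min\{c_2\lambda(n_*),h/2\}$ and $s'=\min\{s_0,\lfloor h/(2\phi)\rfloor\}$. Then $2\|u\|_1\le h$ and

$$
s'\phi^2\ge\min\{s_0\phi^2,\ h\phi/4\}\ge c\min\{h^2,\ h\lambda(n_*),\ s\lambda(n_*)^2\}.
$$

The larger of these two bounds is of order $\rho(n_0+N^2/p)$ in case (a), and of order $\rho(n_0)$ in case (b).

**Step 4: local dynamics.** For (c), let the target have $Y_t=u^\top x_t$ and, if $t\ge2$, $Y_{t-1}=-\gamma u^\top B_{t-1}x_{t-1}$. In family I, let the source have all $Y_\tau=0$. The only nonzero reward differences are then

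$$
\delta_t=(u,u),\qquad\delta_{t-1}=-\gamma(B_{t-1}^\top u,\ B_{t-1}^\top u),
$$

and both have $\ell_1$-norm at most $2\|u\|_1$. In family II, let the source equal the target. Assumptions 4.1 and 4.2 hold by Proposition 5.1(i) and the form of the rewards.

Given the states and actions, the rewards are independent normal variables with unit variance. So (19) holds with $n_*=n_0$ in family I and $n_*=N$ in family II. Step 3, which now needs no event $\mathcal E$, completes the proof. ∎
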